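# Multiobjective Reinforcement Learning with a Known Target

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an unknown weakly communicating Markov decision process (MDP) with vector rewards. The learner is told a feasible target for the long-run average of each objective. The target may be Pareto optimal, and it may be attainable only by mixing policies in unknown proportions. Constrained reinforcement learning with a known optimal value is a special case. We determine whether this information suffices for bounded regret. If a stationary policy attains the target on one recurrent class, as always happens in bandits and in episodic and unichain MDPs, an anytime algorithm keeps the expected regret bounded in every objective. For an arbitrary feasible target, bounded regret is impossible, and the optimal order is the iterated logarithm $\log^* T$. We prove a matching upper bound on every instance when the horizon is known. The lower bound uses three fixed MDPs with two states and two objectives. No Slater, nondegeneracy or ergodicity condition is needed.

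## 1 Introduction

Many control tasks come with numerical targets for several quantities. A scheduler must deliver agreed throughputs to its users, an imitating agent must reproduce an expert's feature averages, and a constrained controller must reach a benchmark reward within its budgets. Usually no single action meets all the targets.

For bandits, Hüyük and Tekin [1] showed that a known target vector makes the regret bounded in time, provided that one arm meets the whole target. Their learner keeps playing arms whose sample means agree with the target up to a radius that depends only on the arm's own count. When no arm qualifies, it cycles through all of them. A good arm therefore pays for its own verification, and a bad one is discarded at finite expected cost.

We ask whether a known target still gives bounded regret when it must be met by a mixture, and when the system has a state. There are three difficulties.

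- On the boundary of the achievable set there is no margin to absorb estimation error, and an error of $T^{-1/2}$ in the mixing weights costs $\sqrt T$.
- Whether a set of policies can meet a boundary target depends on an exact linear relation among their unknown means, which finitely many samples cannot confirm.
- The policies may live in different parts of the state space, and the reward lost in travelling between them may be unrecoverable.

We apply the test of [1] to minimal sets of closed walks whose mean rewards balance at the target. If the walks can be nested inside one another, verification remains free and the regret is bounded (Theorem 1). Otherwise each round of verification requires travel. We show that $O(\log^*T)$ trips suffice (Theorem 2) and that this many can be necessary (Theorem 3). Here $\log^*T$ is the number of times $\log_2$ must be applied to $T$ to obtain a number at most 1.

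Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the algorithms and bounds, and Section 5 concludes. All proofs are in the appendix.

## 2 Related Work

Without prior information, bandit regret grows logarithmically [2]. Information about the optimal mean can make it bounded [3, 4], as can other structure [5] or a satisficing threshold [6]. The rule in [1] extends the one in [4] to vector rewards. Hajiabolhassan and Ortner [7] obtain constant regret in MDPs with one objective and a threshold strictly below the optimal gain. In all these results, one arm or one deterministic policy is good enough. Feng, Ma and Zhu [8] study satisficing in bandits with knapsacks, which have no state, under a criterion that charges the positive part of the shortfall.

Steering a vector average to a set goes back to Blackwell [9], and Mannor and Shimkin [10] brought it to reinforcement learning. Worst-case bounds of order $\tilde O(\sqrt T)$ are available for bandits with convex constraints [11], MDPs with global objectives [12] and weakly communicating constrained MDPs [13]. Logarithmic bounds for bandits with knapsacks hold under nondegeneracy assumptions [14, 15]. These bounds do not require the optimal value as input. To our knowledge, no sublogarithmic bound was known for general boundary targets that require a mixture, even in bandits.

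We borrow several tools. Treating a return cycle as one pull is classical in adaptive control [16]. Testing exact equalities with finitely many errors is studied in [17]. Our drift argument follows Hajek [18]. Batch sizes that grow like a tower of exponentials appear in best-arm identification with limited adaptivity [19]. Cheung [12] pointed out the cost of alternating between recurrent classes, and our lower bound uses a similar geometry.

## 3 Problem Formulation

**System Model:** The state set $\mathcal S$ and action set $\mathcal A$ are finite, and $\mathcal D=[D]$ is the set of objectives. In round $t$ the learner sees $s(t)$ and chooses $a(t)$. It then observes a reward $r(t)\in[-1,1]^D$ and the next state. Their joint law is unknown and depends only on $(s(t),a(t))$. We write $P$ for the transition kernel and $\bar r$ for the mean reward.

The MDP is weakly communicating: every state that is recurrent under some stationary policy can be reached from every state.

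**Achievable Gains:** An *occupancy measure* is a probability vector $q$ on $\mathcal S\times\mathcal A$ such that
$$\sum_a q(s',a)=\sum_{s,a}q(s,a)P(s'|s,a)\quad\text{for all } s'.$$
Its gain is $g(q)=\sum_{s,a} q(s,a)\bar r(s,a)$. We call $q$ *connected* if it is the invariant state-action law of a stationary, possibly randomized, policy on one of its recurrent classes.

**Types of Prior Knowledge:** The learner is given a target $\eta\in[-1,1]^D$. Inequalities between vectors are coordinatewise.

**(Case 1)** Some connected occupancy measure satisfies $g(q)\ge\eta$.

**(Case 2)** Some occupancy measure satisfies $g(q)\ge\eta$.

Case 2 is necessary for sublinear regret, since limit points of expected state-action frequencies are occupancy measures. Replacing $r$ by $(r-\eta)/2$, we take $\eta=0$ from now on.

**Remark 1.** Case 2 implies Case 1 in each of the following situations (see Appendix A.1).

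1. Every stationary policy has one recurrent class. This covers bandits, bandits with finitely many i.i.d. contexts, and episodic MDPs.
2. $D=1$.
3. Some occupancy measure exceeds the target strictly in every objective.

**Regret Definition:** The regret in objective $i$ is
$$\mathrm{Reg}^i(T)=\sum_{t=1}^T\big(\eta_i-r^i(t)\big).$$
As with the priority-free regret of [1], a surplus in one round offsets a deficit in another round of the same objective. This must be allowed when every action falls short somewhere.

**Remark 2.** In a constrained MDP, let $\eta_1$ be the optimal constrained gain and let the other coordinates be the constraint levels. Then $\mathbb E[\mathrm{Reg}^1(T)]$ is the usual expected regret, and the other coordinates are the expected cumulative violations. An equality constraint is encoded by including both $r^i$ and $-r^i$. Any polyhedral target set is encoded by one objective per defining inequality.

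## 4 Learning Algorithms and Regret Bounds

**Loops:** A *real loop* is a triple $b=(\pi_b,s_b,U_b)$. Here $s_b\in U_b\subseteq\mathcal S$, and $\pi_b$ is a stationary policy that is uniform on a nonempty set of actions in each state. A *pull* of $b$ starts at $s_b$ and follows $\pi_b$. It ends at the first return to $s_b$ by which all of $U_b$ has been visited.

The loop is *proper* if $U_b$ lies in a recurrent class of $\pi_b$. In that case, $\mu_b\in\mathbb R^D$ and $\ell_b$ denote the expected total reward and the expected duration of a pull. A pull of an improper loop fails to end with positive probability.

We also use one *slack loop* per objective $i$. Its pull is a bookkeeping entry with reward $\mu_b=-e_i$ and duration $\ell_b=0$. Slack loops count as proper. There are finitely many loops.

**Designs and Their Test:** A *design* is a pair $(H,J)$, where $H$ is a set of loops that contains a real loop, $J\subseteq\mathcal D$ and $|J|=|H|-1$. If its loops are proper, let $M$ be the matrix with columns $\mu_b$, $b\in H$. A superscript $J$ keeps the rows in $J$, and a subscript $-b$ deletes column $b$.

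Let $\gamma(\cdot)$ be the Euclidean distance from $0$ to the convex hull of the columns, with $\gamma=\infty$ if there are none. A design is *valid* if all its loops are proper and
$$\gamma(M)=0<\min_{b\in H}\gamma(M^J_{-b}).$$
Given averages $\hat M$ of $n$ pulls of each loop, the design *passes* $\mathrm{Test}(n)$ if
$$\gamma(\hat M)\le n^{-1/4}<\min_{b\in H}\gamma(\hat M^J_{-b}).$$
For $|H|=1$ this is the two-sided test of [1], with a wider radius. The second inequality checks that no loop is redundant.

**Sweeps:** To *walk* to a state is to take uniformly random actions until it is reached. A prescribed number of pulls of each $b\in H$ can be made in two ways.

- A *walking sweep* takes the real loops in turn. It walks to $s_b$ and makes the pulls of $b$.
- A *carried sweep* needs a *carrier*, which is a real loop $u\in H$ with $s_b\in U_u$ for every real $b\in H$. It makes one additional pull of $u$. At the first visit to each $s_b$, that pull is suspended while the pulls of $b$ are made.

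Slack pulls are entered at the start of a sweep. Every round of a carried sweep belongs to a pull of a loop in $H$, so none is lost to travel.

**A Learning Algorithm for Case 1:** STEER tries the designs in rotation. While a design passes its test, STEER chooses the numbers of pulls so as to cancel the accumulated reward in the coordinates $J$.

> **Algorithm 1: STEER**
>
> For cycles $k=1,2,\dots$, run the following *trial* for each design $(H,J)$ and each of its carriers $u$.
>
> 1. Make a walking sweep with $k$ pulls of each loop, then walk to $s_u$. Abandon the trial if this is not finished after $k^2$ rounds. Otherwise form $\hat M$ and set $n=k$, $Y=0$.
> 2. Abandon the trial if $\mathrm{Test}(n)$ fails.
> 3. Let $x\ge0$ solve $\hat M^Jx=-Y^J$ with least $\|x\|_1$. Abandon the trial if there is no solution or if $\|x\|_1>n$.
> 4. Make a carried sweep with $1+\lfloor x_b\rfloor$ pulls of each $b$. Abandon the trial if it is not finished after $n$ rounds.
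> 5. Add all rewards of this sweep to $Y$, including carrier and slack rewards. Update $\hat M$ with the first prescribed pull of each loop. Increase $n$ by one and return to step 2.

**Theorem 1.** *For every MDP and target in Case 1 there is a constant $C$ such that, under STEER, for all $i\in\mathcal D$ and $T\ge1$,*
$$\mathbb E[\mathrm{Reg}^i(T)]\le C,\qquad \mathbb E[\max\{\mathrm{Reg}^i(T),0\}]\le C\sqrt T.$$

The second bound shows that the target is also approached on individual runs. Its order is optimal, as one action with fair $\pm1$ rewards shows. STEER controls only the coordinates in $J$. This suffices because, in a valid design, the other mean rewards are a linear function of these.

**A Learning Algorithm for Case 2:** Now there may be no valid design with a carrier, so each sweep can cost a constant. TOWER therefore increases its sample size almost as fast as the error probability of the test permits. Put
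$$f(n)=2n+\lceil e^{n^{1/3}}\rceil,\qquad n_T=\lceil T^{1/3}\rceil,\qquad G=\begin{pmatrix}M^J\\ \ell^\top\end{pmatrix},\qquad \mathbf e=(0,\dots,0,1)^\top.$$
For a valid design, $\lambda=G^{-1}\mathbf e$ gives the ideal number of pulls of each loop per round.

> **Algorithm 2: TOWER** (input: the horizon $T$)
>
> For cycles $k=1,2,\dots$, run the following trial for each design, starting with $n=\min\{k,n_T\}$.
>
> 1. Make a walking sweep with $n$ pulls of each loop. Abandon the trial if it is not finished after $n^2$ rounds, or if these pulls fail $\mathrm{Test}(n)$.
> 2. If $n<n_T$, replace $n$ by $\min\{f(n),n_T\}$ and return to step 1. Otherwise *accept* the design. Estimate $G$ by $\hat G$ from the last sweep and set $\hat\lambda=\hat G^{-1}\mathbf e$.
> 3. Make a walking sweep with $\lfloor T\hat\lambda_b/4\rfloor$ pulls of each $b$. From this sweep alone form $\tilde G$ and $\tilde\lambda=\tilde G^{-1}\mathbf e$.
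> 4. Let $b_0$ be the first real loop of $H$. Make a walking sweep that brings the trial's total number of pulls of each $b\ne b_0$ to $\lfloor T\tilde\lambda_b\rfloor$. Then walk to $s_{b_0}$.
> 5. Pull $b_0$ for all remaining rounds.
>
> If an instruction after acceptance is undefined, act arbitrarily from then on.

**Theorem 2.** *For every MDP and target in Case 2 there is a constant $C$ such that, under TOWER, for all $i\in\mathcal D$ and $T\ge2$,*
$$\mathbb E[\mathrm{Reg}^i(T)]\le C\log^*T,\qquad \mathbb E[\max\{\mathrm{Reg}^i(T),0\}]\le C\sqrt T.$$

**A Lower Bound for Case 2:** Consider two states and three actions. *Move* changes the state, while *stay* and *idle* do not. The two reward coordinates are independent, take values $\pm1$, and have the following means.

| MDP | stay in 1 | stay in 2 | idle | move |
|---|---|---|---|---|
| $\mathcal M_0$ | $(\frac12,-\frac12)$ | $(-\frac12,\frac12)$ | $(-\frac12,-\frac12)$ | $(-\frac12,-\frac12)$ |
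| $\mathcal M_1$ | $(\frac12,-\frac12)$ | $(-\frac12,\frac14)$ | $(0,0)$ | $(-\frac12,-\frac12)$ |
| $\mathcal M_2$ | $(\frac14,-\frac12)$ | $(-\frac12,\frac12)$ | $(0,0)$ | $(-\frac12,-\frac12)$ |

The target $\eta=0$ is feasible in all three. A controller that knows the MDP and $T$ has expected regret at most 1. It moves once, halfway through, in $\mathcal M_0$, and it idles in the other two.

**Theorem 3.** *Let $\log^*T\ge20$. For every learning algorithm, even one that knows $T$ and the table above, one of these MDPs and one objective $i$ satisfy*
$$\mathbb E[\mathrm{Reg}^i(T)]\ge\tfrac1{19}\log^*T.$$

Thus the order in Theorem 2 is optimal, and the growth is a cost of learning. A long stay in one state is justified only by evidence that the other state can repay it, and $n$ observations justify a stay that is at most exponential in $n$.

In all three MDPs, $0$ is the optimal value of maximizing objective 1 subject to objective 2 being nonnegative, and this constraint is strictly feasible. The lower bound therefore holds even for constrained MDPs with one constraint, Slater's condition and known transitions.

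## 5 Conclusion and Future Work

A known feasible target gives bounded regret in all objectives whenever it can be met on one recurrent class. Over all weakly communicating MDPs, the best possible instance-wise order is $\log^*T$.

These results concern the dependence on $T$. The constants depend on the instance, as they must already for two arms with a known optimal mean [3], and our algorithms enumerate exponentially many designs. We leave open efficient algorithms, sharp constants, an anytime version of Theorem 2, and target sets that are not polyhedral.

## References

[1] A. Hüyük and C. Tekin. Lexicographic multiarmed bandit. arXiv:1907.11605, 2019.

[2] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.

[3] S. Bubeck, V. Perchet and P. Rigollet. Bounded regret in stochastic multi-armed bandits. *COLT*, 2013.

[4] A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.*, 2019.

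[5] T. Lattimore and R. Munos. Bounded regret for finite-armed structured bandits. *NIPS*, 2014.

[6] T. Michel, H. Hajiabolhassan and R. Ortner. Regret bounds for satisficing in multi-armed bandit problems. *TMLR*, 2023.

[7] H. Hajiabolhassan and R. Ortner. Online regret bounds for satisficing in Markov decision processes. *Math. Oper. Res.*, 2025.

[8] Q. Feng, T. Ma and R. Zhu. Satisficing regret minimization in bandits with knapsacks. arXiv:2610.39321, 2026.

[9] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[10] S. Mannor and N. Shimkin. A geometric approach to multi-criterion reinforcement learning. *JMLR*, 2004.

[11] S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. *EC*, 2014.

[12] W. C. Cheung. Regret minimization for reinforcement learning with vectorial feedback and complex objectives. *NeurIPS*, 2019.

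[13] L. Chen, R. Jain and H. Luo. Learning infinite-horizon average-reward Markov decision process with constraints. *ICML*, 2022.

[14] A. Flajolet and P. Jaillet. Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800, 2015.

[15] X. Li, C. Sun and Y. Ye. The symmetry between arms and knapsacks: A primal-dual approach for bandits with knapsacks. *ICML*, 2021.

[16] R. Agrawal, D. Teneketzis and V. Anantharam. Asymptotically efficient adaptive allocation schemes for controlled Markov chains: Finite parameter space. *IEEE Trans. Automat. Control*, 1989.

[17] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.*, 1994.

[18] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.

[19] A. Agarwal, S. Agarwal, S. Assadi and S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.

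## A Appendix

### A.1 Preliminary Lemmas

The constants $C,c>0$ and those in $O(\cdot)$ depend only on the MDP, and may change from line to line. Since there are finitely many designs, the constants can be taken uniform over them. Vector norms are Euclidean, and the norm of a matrix is its largest column norm.

By the Markov property, we may regard the pulls of a trial as independent trajectories, drawn in advance and revealed as they are executed. Suspending a carrier does not affect this, because it resumes from the state where it stopped. In particular, a pull that is cut off still has a well-defined complete outcome.

For a proper real loop $b$, both a pull and a walk to $s_b$ have durations with exponential tails. Bernstein's inequality therefore shows that the average $(\hat\mu_b,\hat\ell_b)$ of $n$ pulls satisfies
$$\mathbb P\big(\|(\hat\mu_b,\hat\ell_b)-(\mu_b,\ell_b)\|>\delta\big)\le Ce^{-cn\delta^2},\qquad 0<\delta\le1.\tag{1}$$
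A pull is a stopped sequence of i.i.d. excursions from $s_b$. By Wald's identity and the renewal-reward theorem, $\mu_b/\ell_b$ is the gain of $\pi_b$ on the class of $s_b$.

**Lemma 1.** *For a valid design:*

*(a) $M=LM^J$ for some matrix $L$.*

*(b) $G$ is invertible. The vector $\lambda=G^{-1}\mathbf e$ is strictly positive, with $M\lambda=0$ and $\ell^\top\lambda=1$.*

*(c) There is $\varepsilon>0$ with the following property. If $\|\hat M-M\|\le\varepsilon$, then for every $y\in\mathbb R^J$ the system $\hat M^Jx=-y$, $x\ge0$ is solvable. A solution of least $\|x\|_1$ satisfies $\|x\|_1\le C\|y\|$ and $\|y+M^Jx\|\le\|y\|/4$.*

*Proof.* Take a probability vector $w$ with $Mw=0$. Since $\gamma(M^J_{-b})>0$ for all $b$, no nonzero nonnegative vector in $\ker M^J$ has a zero coordinate. In particular $w>0$. If $z\in\ker M^J$ were not a multiple of $w$, then $w+tz$ would be such a vector for a suitable real $t$. Hence $\ker M^J=\ker M=\mathbb Rw$, which gives (a). Since $H$ contains a real loop, $\ell^\top w>0$. This gives (b), with $\lambda=w/\ell^\top w$.

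Part (c) is trivial if $J$ is empty. Otherwise $M^J$ is onto and has a positive kernel vector. The convex hull of its columns therefore contains a ball of some radius $\beta>0$ around $0$. Take $\varepsilon=\beta/8$. Comparing support functions, the hull of the columns of $\hat M^J$ contains the ball of radius $\beta/2$. Thus $\|x\|_1\le2\|y\|/\beta$, and $\|y+M^Jx\|\le\varepsilon\|x\|_1\le\|y\|/4$. ∎

**Lemma 2.** *In Case 2 there is a valid design. In Case 1 there is a valid design with a carrier.*

*Proof.* We first recall the standard decomposition of an occupancy measure $q$. In each state of positive mass, choose an action with $q(s,a)>0$. By the flow equations, these states form a closed set for the resulting deterministic policy, so they contain one of its recurrent classes. Subtract the largest multiple of that class's occupancy measure that leaves $q$ nonnegative. The support shrinks. By induction, $q$ is a convex combination of connected occupancy measures of deterministic policies, all supported within the support of $q$.

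Suppose $g(q)\ge0$. Represent each component by a loop $(\pi,s,\{s\})$ with $s$ in its class. Then $g(q)$ is a nontrivial nonnegative combination of the means of these loops, and slack loops cancel it. So the polytope $Q$ of probability vectors $w$ on these real and slack loops with $\sum_b w_b\mu_b=0$ is nonempty.

Let $w$ be a vertex of $Q$ and let $H$ be its support. Slack loops alone cannot sum to zero, so $H$ contains a real loop. If $\ker M\ne\mathbb Rw$, then $\ker M$ contains some $z\ne0$ whose coordinates sum to zero. Then $w\pm tz\in Q$ for small $t$, which is impossible at a vertex. So $M$ has rank $|H|-1$. Let $J$ index a basis of its rows. Then $\ker M^J=\mathbb Rw$, and $(H,J)$ is valid.

In Case 1, let $q$ come from a policy $\pi$ and a class $R$. Let $\pi^\circ$ be uniform on the support of $\pi(\cdot|s)$ in each state. Then $R$ is a recurrent class of $\pi^\circ$, and its occupancy measure $q^\circ$ has the same support as $q$. Hence $q=tq^\circ+(1-t)q'$ for some $t\in(0,1)$ and an occupancy measure $q'$ on $R$. Represent $q^\circ$ by $u=(\pi^\circ,s,R)$ with $s\in R$, and decompose $q'$ as above. Now $Q$ has a point, and hence a vertex, with $w_u>0$. The resulting design has carrier $u$. ∎

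*Proof of Remark 1.* Every occupancy measure $q$ is invariant for a policy with $\pi(a|s)\propto q(s,a)$ on its support. If this policy has one recurrent class, $q$ is connected. If $D=1$, some component in the decomposition above has gain at least $g(q)$. If $g(q)>0$, mix $q$ with a small multiple of the occupancy measure of the uniform policy. That policy's recurrent class contains every state that is recurrent under any policy. The mixture is therefore connected, and its gain remains positive. ∎

**Lemma 3.** *Draw $n$ pulls of each loop of a design. A valid design fails $\mathrm{Test}(n)$ with probability at most $Ce^{-c\sqrt n}$. For an invalid design, the probability that all the pulls end and the test is passed is at most $Ce^{-c\sqrt n}$. For a valid design, a walking sweep with these pulls, followed by a walk to some $s_b$, takes more than $n^2$ rounds with probability at most $Ce^{-cn}$.*

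*Proof.* If a loop is improper, its $n$ pulls all end with probability at most $e^{-cn}$. Suppose all loops are proper. By (1), $\|\hat M-M\|\le n^{-1/4}$ except with probability $Ce^{-c\sqrt n}$. The function $\gamma$ is 1-Lipschitz. On this event, each distance in the test is at most $n^{-1/4}$ if its true value is zero. For large $n$, it exceeds $n^{-1/4}$ if its true value is positive. So the test is correct, and small $n$ are absorbed in $C$. The last claim is a Chernoff bound for a sum of $O(n)$ durations with uniformly exponential conditional tails. ∎

**Lemma 4.** *Fix a linear map $\Lambda:\mathbb R^{D+1}\to\mathbb R^D$ for each valid design. Under either algorithm there are martingale differences $\xi_t$, with $\|\xi_t\|\le C$, that have the following property. Take any collection of pulls from one trial of a valid design, observed up to round $T$, at most two of them unfinished. Suppose it contains $N_b$ pulls of $b$, has total reward $Y$, and occupies the set of rounds $\mathcal T$. Then*
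$$\Lambda(Y,|\mathcal T|)=\sum_{b\in H}N_b\Lambda(\mu_b,\ell_b)+\sum_{t\in\mathcal T}\xi_t+O(1).$$

*Proof.* During a pull of a proper real loop, let $v$ be the conditional expectation of the sum of $\Lambda(r,1)$ over the remaining rounds of the complete pull. It is uniformly bounded. It equals $\Lambda(\mu_b,\ell_b)$ at the start and $0$ at the end.

If round $t$ belongs to a pull in a trial of a valid design, put $\xi_t=\Lambda(r(t),1)+v_{\rm after}-v_{\rm before}$. Otherwise put $\xi_t=0$. The active design and pull are determined by the past, so the $\xi_t$ are martingale differences. The sum telescopes within each pull, leaving a bounded term for each unfinished one. Slack pulls contribute equally to both sides. ∎

### A.2 Proof of Theorem 1

Index each carried sweep by the value of $n$ at its start, and let $X_n$ be $\|Y^J\|$ at that moment. Because of the cutoffs, sweep $n$ changes $Y$ by $O(n)$. Hence, in cycle $k$,
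$$X_k=0,\qquad X_n\le Cn^2.\tag{2}$$
In a trial of a valid design, call sweep $n$ *accurate* if the current estimate has $\|\hat M-M\|\le\varepsilon$. This is determined before the sweep begins. By (1), the probability that sweep $n$ is reached and is inaccurate is at most $Ce^{-cn}$.

**Lemma 5.** *There are constants $\alpha,\theta_0,B>0$ such that the following holds. Run an accurate sweep without cutoffs. Let $X$ and $X'$ be the values of $\|Y^J\|$ before and after it, and let its size $Z$ be its duration plus its number of pulls. Then, given the past,*
$$\mathbb E\,e^{\theta(X'+\alpha Z)}\le e^{\theta(X/2+B)},\qquad 0<\theta\le\theta_0.$$

*Proof.* By Lemma 1(c), the sweep has $N\le C(X+1)$ pulls, and the mean change in $Y^J$ is $M^Jx+O(1)$. Let $\zeta$ be the centered sum of the reward-duration vectors of these pulls. Then
$$X'\le X/4+C+\|\zeta\|,\qquad Z\le CN+\|\zeta\|.$$
The pulls are independent and have exponential tails. Bounding the norm by a multiple of the largest signed coordinate gives $\mathbb Ee^{2\theta\|\zeta\|}\le Ce^{C\theta^2N}$ for small $\theta$. Choose $\alpha\le1$ and $\theta_0$ small enough that the terms $C\alpha N$ and $C\theta_0N$ total at most $(X+1)/4$. This proves the claim at $\theta_0$ for a suitable $B$. Jensen's inequality gives it for smaller $\theta$. ∎

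**Step 1: Abandoned trials.** Condition on the start of a trial in cycle $k$.

Suppose its design is valid. By Lemma 3, step 1 of the algorithm fails with probability at most $Ce^{-ck}$. Fix $n\ge k$ and put $n'=\max\{k,\lceil n/2\rceil\}$. By (2), $2^{-(n-n')}X_{n'}\le C$. Apply Lemma 5 to sweeps $n,n-1,\dots,n'$, with $\theta=\theta_0,\theta_0/2,\dots$ in turn. This gives
$$\mathbb E\big[e^{\theta_0\alpha Z_n};\ \text{sweep $n$ is reached and sweeps }n',\dots,n\text{ are accurate}\big]\le C.$$
An accurate sweep is abandoned in step 3 or 4 only if $Z_n>n$. Adding the probabilities of an inaccurate sweep and of a failed test, the trial is abandoned at index $n$ with probability at most $Ce^{-c\sqrt n}$. In particular, for $k$ above some constant, it continues forever with probability at least $1/2$.

Suppose instead that the design is invalid. The trial reaches an index $n>k$ only by passing $\mathrm{Test}(n-1)$, which has probability at most $Ce^{-c\sqrt n}$. So it is abandoned almost surely.

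A trial abandoned at index $n$ lasts at most $2n^2$ rounds. For either kind of design,
$$\mathbb E[\text{length};\ \text{abandoned}]\le Ck^2.$$
By Lemma 2 each cycle contains a valid trial, so cycle $k$ starts with probability at most $C2^{-k}$. Almost surely, therefore, some valid trial continues forever, and the expected number of trials is at most $C$. Let $W$ count all rounds outside the carried sweeps of that final trial. Then
$$\mathbb EW\le\sum_kCk^22^{-k}\le C.\tag{3}$$

**Step 2: The controlled coordinates.** If round $T$ lies in a carried sweep of a valid trial, let $X(T)$ be the norm of $Y^J$, including the rewards of the current sweep up to round $T$. Otherwise let $X(T)=0$. We show that
$$\mathbb EX(T)\le C.\tag{4}$$

Call an accurate sweep *large* if it starts with $X>2B$, and *small* otherwise. Divide the sweeps of each valid trial into *runs*. A run consists of one small or inaccurate sweep and all the large sweeps immediately following it. The first sweep of a trial is not large, so every sweep belongs to a run. Let $V$ be the total size of a run, where for an inaccurate sweep we count only the executed part. Throughout a run, $\|Y^J\|$ is at most its initial value plus $CV$.

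For a large sweep, $X/2+B\le X$. By Lemma 5, $\exp(\theta_0(X+\alpha\sum Z))$ is therefore a nonnegative supermartingale along consecutive large sweeps. Optional stopping gives two bounds, conditionally on the past.

- A run that begins with a small sweep has $\mathbb Ee^{\theta_0\alpha V}\le e^{2\theta_0B}$.
- A run that begins with an inaccurate sweep $n$ has $\mathbb EV\le Cn^2$, by (2) and Jensen's inequality.

At most one run begins in each round. A run beginning in round $t$ contains round $T$ only if $V>T-t$. Summing over starting rounds for the first kind of run, and over trials and indices for the second, we obtain
$$\mathbb EX(T)\le\sum_{t\le T}Ce^{-c(T-t)}+\mathbb E[\text{number of trials}]\sum_nCn^2e^{-cn}\le C.$$

**Step 3: All coordinates.** Let $Y$ be the total reward, up to round $T$, of the carried sweeps of the final trial. It is zero if they have not begun. Slack rewards are nonpositive, so $\mathrm{Reg}^i(T)\le-Y^i+W$.

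Apply Lemma 4 with $\Lambda(r,\ell)=r-Lr^J$. By Lemma 1(a), this map vanishes at every $(\mu_b,\ell_b)$. Extending the martingale sum to all rounds changes it by $O(W)$, so
$$Y=LY^J+\sum_{t\le T}\xi_t+O(W+1).$$
Consequently
$$\mathrm{Reg}^i(T)\le-\sum_{t\le T}\xi^i_t+C\big(X(T)+W+1\big).$$
The martingale has mean zero and expected absolute value $O(\sqrt T)$. Both claims follow from (3) and (4). ∎

### A.3 Proof of Theorem 2

We may assume that $T$ exceeds a constant. For the analysis, let the algorithm continue past round $T$. Call each execution of its step 1 a *stage*.

**Step 1: Abandoned trials and walks.** Let $n_1<n_2<\cdots$ be the stage sizes of a trial in cycle $k$. Each size is at least twice the preceding one, except possibly the last. Hence the first $j$ stages take at most $3n_j^2$ rounds and make at most $3n_j$ pulls of each loop.

For $j\ge2$, Lemma 3 shows that the trial is abandoned at stage $j$ with probability at most $Ce^{-c\sqrt{n_{j-1}}}$. Indeed, a valid design must fail stage $j$, and an invalid one must have passed stage $j-1$. Therefore
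$$\mathbb E[\text{length};\ \text{abandoned}]\le k^2+C\sum_{n\ge1}f(n)^2e^{-c\sqrt n}\le Ck^2.$$

A valid design is abandoned with probability at most $\sum_{n\ge\min\{k,n_T\}}Ce^{-c\sqrt n}$. This is at most $1/2$ when $k$ and $T$ are large. By Lemma 2, cycle $k$ starts with probability at most $C2^{-k}$. Thus the expected number of trials, and the expected total length of the abandoned ones, are at most $C$.

Since $f(f(n))\ge2^n$ for large $n$, a trial has $O(\log^*T)$ stages. In a trial of a valid design, every walk has bounded conditional expected duration. Let $W$ count the rounds that lie in abandoned trials or in walks of valid trials. Then
$$\mathbb EW\le C\log^*T.\tag{5}$$

**Step 2: The plan is completed.** Define three nested events.

- $\mathcal E_0$: the accepted design is valid and $\|\hat G-G\|\le T^{-1/12}$.
- $\mathcal E_1$: $\mathcal E_0$ holds and $\|\tilde G-G\|\le T^{-1/12}$.
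- $\mathcal E$: $\mathcal E_1$ holds and step 5 of the algorithm begins by round $T$.

Lemma 3, inequality (1) and the bound on the expected number of trials give $\mathbb P(\mathcal E_0^c)\le Ce^{-cT^{1/6}}$.

On $\mathcal E_0$, step 3 of the algorithm makes $(1/4+o(1))T\lambda_b$ fresh pulls of each $b$, where $\lambda_b>0$ by Lemma 1(b). Conditionally on any history up to acceptance in $\mathcal E_0$,
$$\mathbb E\tilde G=G,\qquad \mathbb E\|\tilde G-G\|^2\le C/T,\qquad \mathbb P(\mathcal E_1^c)\le Ce^{-cT^{5/6}}.\tag{6}$$

On $\mathcal E_1$ all instructions are defined, and step 4 makes $(3/4+o(1))T\lambda_b$ pulls of each $b\ne b_0$. Since $\ell^\top\lambda=1$, the conditional mean durations of the pulls in steps 3 and 4 add up to
$$\big(1-\tfrac34\lambda_{b_0}\ell_{b_0}+o(1)\big)T.$$
By Bernstein's inequality, the pulls of either sweep exceed their mean duration by $T^{2/3}$ with probability at most $Ce^{-cT^{1/3}}$. The stages of the accepted trial take $O(T^{2/3})$ rounds. Outside these exceptional events, step 5 begins by round $T$ unless $W\ge cT$. Markov's inequality and (5) give
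$$\mathbb P(\mathcal E^c)\le C\log^*T/T.\tag{7}$$

**Step 3: The reward.** For a valid design put $\rho=\mu_{b_0}/\ell_{b_0}$ and $d_b=\mu_b-\rho\ell_b$. Then $d_{b_0}=0$, and Lemma 1(b) gives $\sum_b\lambda_bd_b=-\rho$. Define
$$\Delta=T\sum_{b\in H}(\tilde\lambda_b-\lambda_b)d_b\quad\text{on }\mathcal E_1,\qquad \Delta=0\quad\text{otherwise}.$$
On $\mathcal E_1$,
$$\tilde\lambda-\lambda=-G^{-1}(\tilde G-G)\lambda+O(\|\tilde G-G\|^2).$$
By (6), the linear term has conditional mean zero. By Cauchy–Schwarz, restricting it to $\mathcal E_1$ changes that mean by $o(1/T)$. Hence
$$\|\mathbb E\Delta\|\le C,\qquad \mathbb E\|\Delta\|\le C\sqrt T,\qquad \|\Delta\|\le CT.\tag{8}$$

On $\mathcal E$, let $Y$ be the total reward, including slack rewards, of the pulls of the accepted trial up to round $T$. These pulls occupy all but at most $W$ of the $T$ rounds, and $N_b=\lfloor T\tilde\lambda_b\rfloor$ for $b\ne b_0$. Lemma 4 with $\Lambda(r,\ell)=r-\rho\ell$ gives
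$$Y=\rho T+\sum_bN_bd_b+\sum_{t\le T}\xi_t+O(W+1)=\Delta+\sum_{t\le T}\xi_t+O(W+1).$$
On $\mathcal E$ we also have $\mathrm{Reg}^i(T)\le-Y^i+W$. Off $\mathcal E$, the regret, $\Delta$ and the martingale are all $O(T)$. So in every case
$$\mathrm{Reg}^i(T)\le-\Delta^i-\sum_{t\le T}\xi_t^i+C\big(W+1+T\,\mathbb I\{\mathcal E^c\}\big).$$
Both claims follow from (5), (7) and (8). ∎

### A.4 Proof of Theorem 3

Fix an algorithm. Let $R$ be the maximum of 1 and the six expected regrets, over three MDPs and two objectives. It suffices to prove $\log^*T\le19R$, because $\log^*T\ge20$ then forces $R>1$.

Let $N_j(t)$ count the stays in state $j$ during the first $t$ rounds, and let $I(t)$ count the moves and idles. Write $\mathbb P_j$ and $\mathbb E_j$ for the law and expectation under $\mathcal M_j$. Weight the two regrets by $(1,1)$ in $\mathcal M_0$, by $(2,3)$ in $\mathcal M_1$, and by $(3,2)$ in $\mathcal M_2$. Every action then has nonnegative weighted regret, and the table gives
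$$\mathbb E_0I(T)\le2R,\qquad \mathbb E_1N_1(T)\le10R,\qquad \mathbb E_2N_2(T)\le10R.\tag{9}$$

Put $F(n)=160R\cdot8^n$. For integers $n\ge0$, define
$$\mathcal B_1(n)=\{\exists t\le T:\ N_1(t)\ge F(n),\ N_2(t)+I(t)\le n\}.$$
This event is decided at the first round in which $N_1$ reaches $F(n)$. The MDPs $\mathcal M_0$ and $\mathcal M_1$ differ only in stays in state 2 and in idles. Each such observation has likelihood ratio $d\mathbb P_0/d\mathbb P_1$ at most 4. On $\mathcal B_1(n)$, at most $n$ of them occur before the deciding round. By (9) and Markov's inequality,
$$\mathbb P_0(\mathcal B_1(n))\le4^n\,\mathbb P_1\big(N_1(T)\ge F(n)\big)\le2^{-n}/16.$$
Using $\mathcal M_2$, the same bound holds for the event $\mathcal B_2(n)$ with the states exchanged.

The union of all these events has $\mathbb P_0$-probability at most $1/4$. Also $\mathbb P_0(I(T)>4R)\le1/2$. Hence there is a trajectory on which $I(T)\le4R$ and, for every $t\le T$,
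$$N_1(t)<F\big(N_2(t)+I(t)\big),\qquad N_2(t)<F\big(N_1(t)+I(t)\big).\tag{10}$$

Cut this trajectory after each move. This produces at most $4R+1$ segments. Let $t_j$ be the last round of segment $j$, put $t_0=0$, and let $y_j=t_j+4R\ge4$.

At most one of $N_1,N_2$ changes during segment $j+1$. At the end of that segment, the other count plus $I$ is at most $y_j$. Since $t=N_1(t)+N_2(t)+I(t)$, inequality (10) gives
$$y_{j+1}\le160R\cdot8^{y_j}+y_j+4R\le42\,y_j8^{y_j}\le2^{5y_j}.$$
As $5y\le2^{2^y}$ for $y\ge4$, we have $\log^*y_{j+1}\le\log^*y_j+3$. Summing over the segments,
$$\log^*T\le\log^*(4R)+3(4R+1)\le19R.\qquad∎$$
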